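# Polynomial-Time Sanitization and Resilience Assessment of Noisy Poisoned Data for Well-Conditioned Linear Systems with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown linear time-invariant system from which only one input/output record is available. The record contains noise with a known bound, and up to $\ell$ unknown sensors are falsified arbitrarily throughout. For $2\ell$-sparse observable systems and sufficiently long, exciting records, we give an algorithm that keeps every attack-free sensor and returns an attack-free record of the same dynamics at a higher noise level. For a fixed number of inputs, the running time, the required record length, and the noise amplification are polynomial in the dimensions and in condition numbers of the system and the excitation. No state measurement, trusted sensor, attack-free interval, or eigenvalue separation is required. If the order is known, the same computation certifies a sparse observability level for all data-consistent systems. Under the above conditions and above a polynomial signal-to-noise threshold, the certificate loses at most $2\ell$. Neither the redundancy $2\ell$ nor the loss $2\ell$ can be reduced in general.

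## I. Introduction

When a linear system is known, its state can be reconstructed under $\ell$ sensor attacks exactly when it is $2\ell$-sparse observable [2], [3]. Reconstruction is NP-hard in general. Without noise, it takes polynomial time if every eigenvalue has geometric multiplicity one [4].

Most data-driven defenses replace the model by some trusted data. The papers [5], [6] use attack-free offline trajectories, [7] uses an attack-free interval, and [8] uses protected outputs. Shinohara, Johansson, and Sandberg [1] assess sparse observability from poisoned outputs, given the exact state trajectory. They leave noisy data and input/output data open.

This paper asks whether such defenses can be carried out efficiently and robustly when no output or state data are trusted. The closest work is by Showkatbakhsh, Tabuada, and Diggavi [9], [10]. They showed that, under sparse observability, a system can be identified from attacked outputs up to a change of the attacked output rows, also with measurement noise. Identifiability is therefore known. To our knowledge, however, the available procedures search over sensor subsets, and none has both polynomial running time and polynomial noise amplification at redundancy $2\ell$.

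A natural shortcut is to identify the modes seen by each sensor and then vote as in [4]. This is numerically fragile: even in a well-conditioned system, single sensors can have exponentially small observability margins, and an error $\varepsilon$ can move the eigenvalues by $\varepsilon^{1/n}$ (Section V). Our method never estimates an eigenvalue. The contributions are as follows.

1. For $2\ell$-sparse observable systems and sufficiently long, exciting records, we reduce noisy poisoned data to noisy attack-free data (Theorem 1). For a fixed multiplicity parameter $g$, time and noise amplification are polynomial in the dimensions and condition numbers.
2. We show that a well-conditioned state trajectory allows $g=m+2$, where $m$ is the number of inputs (Proposition 1). Thus no spectral assumption is needed for fixed $m$.
3. For known order, we give a resilience certificate that is always valid. Under the conditioning assumptions and for small enough noise, it loses at most $2\ell$ (Theorem 2).
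4. We show that both occurrences of $2\ell$ are optimal in the worst case, and that the amplification must grow at least linearly with the inverse observability margin (Proposition 2).

The method tests short filter relations among a few sensors. Such relations are classical as parity equations [11], cross-relations [12], and transmissibilities [13]. We let them vote at every point of a grid on the Riemann sphere. We then combine the votes by Hörmander's $\bar\partial$-construction [14] for Carleson's corona problem [15], and recognize the state as the intersection of past and future, as in [16].

Section II formulates the problem. Section III treats sanitization, and Section IV treats resilience assessment. Section V gives an example, and Section VI concludes.

*Notation.* The norm $\|\cdot\|$ is the Euclidean or spectral norm. The $j$th largest singular value is $\sigma_j$, taken as zero if $j$ exceeds a dimension of the matrix. We write $[A;B]$ for vertical stacking and $C_S$ for the rows of $C$ indexed by $S$. For a signal, $\|\cdot\|_\infty$ is the largest absolute value of an entry. A polynomial $f(z)=\sum_{j=0}^Lf_jz^j$ of nominal degree $L$ acts on a signal $v(0),\dots,v(T)$ by
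$$(fv)(k)=\sum_{j=0}^Lf_jv(k+j),\qquad 0\le k\le T-L.$$
Rows of polynomials act on vector signals in the same way, and $\|f\|_1$ is the sum of the absolute values of all coefficients.

## II. Problem Formulation

This section introduces the system and data models and the condition numbers that appear in our bounds.

### A. System Model

Consider
$$
\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k), & \tilde y(k)&=Cx(k)+D\tilde u(k),\\
u(k)&=\tilde u(k)+e_u(k), & y(k)&=\tilde y(k)+e_y(k)+a(k),
\end{aligned}\tag{1}
$$
with $n\ge1$ states, $m\ge0$ inputs, and sensor set $\mathcal P=\{1,\dots,p\}$. Every entry of the noises $e_u,e_y$ has absolute value at most $\varepsilon$. The attack $a$ is arbitrary on a fixed set $\Gamma^*\subseteq\mathcal P$ with $|\Gamma^*|\le\ell$, and is zero on $\mathcal H=\mathcal P\setminus\Gamma^*$. The attacker may know everything, including the noise. The defender knows $\varepsilon$, $\ell$, and $u(k),y(k)$ for $0\le k\le T$.

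Bounded process noise $e_x$ also fits this model if some $A+BF$ is Schur stable. Indeed, let $x_e(k+1)=(A+BF)x_e(k)+e_x(k)$ with $x_e(0)=0$. Then $x-x_e$ is an exact trajectory with input $\tilde u-Fx_e$. The bounded terms $Fx_e$ and $(C+DF)x_e$ are absorbed into $e_u$ and $e_y$.

### B. Data Model

For $S\subseteq\mathcal P$, let $w_S=[u;y_S]$ and $\tilde w_S=[\tilde u;\tilde y_S]$. For a depth $N$ specified in (3), assume $T\ge2N$ and put $T'=T-2N+1$. Let $Z$ be the matrix with columns
$$[x(k);\tilde u(k);\dots;\tilde u(k+2N)],\qquad 0\le k<T'.$$
The record is *exciting* if $Z$ has full row rank. Its excitation level and amplitude are
$$s=\frac{\sigma_{\min}(Z)}{\sqrt{T'}},\qquad b=\max_{0\le k\le T}\max\{\|x(k)\|,\|\tilde u(k)\|\}.\tag{2}$$
Considering a single row of $Z$ shows that $s\le b$.

For $m=0$, excitation is the full-rank condition on the state data used in [1]. For controllable $(A,B)$, it holds whenever $\tilde u$ is persistently exciting of order $n+2N+1$ [17]. Our algorithms do not use $Z$, $s$, or $b$.

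### C. Sparse Observability and Conditioning

The pair $(A,C)$ is *$\delta$-sparse observable* if it stays observable after any $\delta$ sensors are removed. The largest such $\delta$ is denoted by $\delta^{\max}$. Noisy data call for a quantitative version.

**Definition 1.** Let $0\le\delta<p$, $g\ge1$, and $\kappa\ge\max\{2,n,m,p,g\}$ be integers. The system is *$(\delta,g,\kappa)$-regular* if $A,B,C,D$ have norms at most $\kappa$ and the following hold.

- **(R1)** $\sigma_n([A-zI;C_S])\ge1/\kappa$ for all $z\in\mathbb C$ and all $S\subseteq\mathcal P$ with $|S|\ge p-\delta$.
- **(R2)** For some $G\in\mathbb R^{n\times g}$ with $\|G\|\le\kappa$, the system $\xi(k+1)=A\xi(k)+Gv(k)$ can be driven from $0$ to any unit vector, and from any unit vector to $0$, in $\kappa$ steps with energy
$$\sum_{k=0}^{\kappa-1}\big(\|\xi(k)\|^2+\|v(k)\|^2\big)\le\kappa^2.$$

By the PBH test and compactness, (R1) holds for some $\kappa$ exactly when the system is $\delta$-sparse observable. Condition (R2) holds for some $\kappa$ exactly when all geometric multiplicities of $A$ are at most $g$. The matrix $G$ is used only in the analysis. For a controllable system, one may take $G=B$ and $g=m$.

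In the setting of [1], full-rank state data make $x(0)$ a cyclic vector of $A$, so the multiplicity-one condition imposed there holds automatically. The following is a quantitative form of this observation.

**Proposition 1.** Suppose that, for some $k_0\ge0$, $\nu\le T-k_0$, and $\chi\ge1$,
$$\sigma_n\big([x(k_0)\ \cdots\ x(k_0+\nu-1)]\big)\ge b/\chi>0.$$
Then (R2) holds with $g=m+2$ for every integer $\kappa\ge\max\{\|B\|+2,\,2\nu\chi\}$.

*Proof.* Take $G=[B,\ x(k_0)/b,\ x(k_0+\nu)/b]$ and let $0\le j<\nu$. To reach $x(k_0+j)$, inject $x(k_0)$ and then follow the trajectory. To steer $x(k_0+j)$ to zero, follow the trajectory and cancel $x(k_0+\nu)$ in the last step.

Each maneuver takes at most $\nu$ steps and has energy at most $3\nu b^2$. It can be padded to $\kappa$ steps by resting at zero. Every unit vector is a combination of the $x(k_0+j)$ with coefficients of $\ell_1$-norm at most $\sqrt\nu\chi/b$. Superposition gives energy at most $3\nu^2\chi^2\le\kappa^2$. ∎

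We use the informativity notion of [1], adapted to (1).

**Definition 2.** A system of order $n$ is *data-consistent* if it produces $(u,y)$ through (1) for some initial state, some noise bounded by $\varepsilon$, and some attack on at most $\ell$ sensors. The data are *informative for $\varrho$-sparse observability* if every data-consistent system is $\varrho$-sparse observable. The largest such $\varrho$ is denoted by $\varrho^{\max}$.

### D. Problem of Interest

An attacker can replace a sensor by another linear output $cx+d\tilde u$, and no model-free method can notice this [8], [9]. Our first goal is to remove every other attack, up to the noise level, while keeping all attack-free sensors. We call this *sanitization*. Our second goal is to compute a lower bound on $\varrho^{\max}$.

## III. Sanitization of Noisy Poisoned Data

We first define a test for individual signals. We then determine what passing it implies and show that attack-free sensors pass.

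### A. Quorum Test

Given integers $g\ge1$ and $\kappa\ge\max\{2,n,m,p,g\}$, set
$$L=g\kappa,\quad\theta=\kappa^{-10g-15},\quad\Lambda=L/\theta,\quad K=(20\Lambda)^7,\quad N=\lceil40\Lambda\ln K\rceil.\tag{3}$$
The numbers $\Lambda,K,N$ are all $\kappa^{O(g)}$, with an absolute constant in the exponent.

We cover the Riemann sphere by two discs, $\Omega=\{+,-\}\times\{z:|z|\le1\}$. For a scalar or matrix polynomial $f$ of nominal degree $L'$, define
$$f\langle(+,z)\rangle=f(z),\qquad f\langle(-,z)\rangle=z^{L'}f(1/z).$$
The second expression is the reversed polynomial, so it is also defined at $z=0$.

Let $\Omega_0\subset\Omega$ consist of the points whose real and imaginary parts are multiples of $1/(3\Lambda)$. Then $|\Omega_0|\le100\Lambda^2$. Rounding toward zero shows that every point lies within $1/(2\Lambda)$ of a grid point in the same disc.

**Definition 3.** Let $\eta$ be a scalar signal, $\omega\in\Omega_0$, and $J\subseteq\mathcal P$ with $|J|\le g$. The set $J$ *vouches* for $\eta$ at $\omega$ if there are a real polynomial $f$ and a real polynomial row $h$, of nominal degree $L$, such that
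$$\|f\|_1+\|h\|_1\le1,\qquad\|f\eta-hw_J\|_\infty\le\varepsilon,\qquad\max\{\operatorname{Re}f\langle\omega\rangle,\operatorname{Im}f\langle\omega\rangle\}\ge\theta.\tag{4}$$
For an integer $q\ge1$, the set $J$ is *$q$-supporting* at $\omega$ if either

- $J$ vouches for $\eta$ at $\omega$, or
- $|J|<g$, and $J\cup\{j\}$ is $q$-supporting at $\omega$ for at least $q$ sensors $j\notin J$.

The signal $\eta$ *has quorum $q$* if the empty set is $q$-supporting at every $\omega\in\Omega_0$.

Condition (4) amounts to two linear feasibility problems in the recorded data. Its last inequality prevents $f$ from erasing a false mode at $\omega$. When $\eta=y_i$, the set $J$ may contain $i$.

### B. Consequences of a Quorum

The relations found at different points may involve different sensors. The next lemma combines them with only a polynomial loss.

**Lemma 1.** For each $\omega\in\Omega_0$, let $f_\omega$ be a real polynomial of nominal degree $L$ with $\|f_\omega\|_1\le1$ and $|f_\omega\langle\omega\rangle|\ge\theta$. Then, for every $j\in\{0,\dots,N\}$, there are real polynomials $\gamma_\omega$ of degree at most $N-L$ with
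$$z^j=\sum_\omega\gamma_\omega(z)f_\omega(z),\qquad\sum_\omega\|\gamma_\omega\|_1\le K.\tag{5}$$

*Proof. Step 1: a bounded analytic inverse.* Let $F=(f_\omega)_\omega$ be a column vector and let $r=1+1/(16\Lambda)$. Each $f_\omega$ is $L$-Lipschitz on the unit disc, so $\max_\omega|f_\omega|\ge\theta/2$ there. On $|z|\le r$, we have $|f_\omega|\le2$ and $|f_\omega'|\le2L$. Hence, on this larger disc,
$$\theta/4\le\|F\|\le20\Lambda,\qquad\|F'\|\le20L\Lambda.$$
Put $\varphi=\overline F/\|F\|^2$. Then $F^\top\varphi=1$, $\|\varphi\|\le4/\theta$, and
$$\|\bar\partial\varphi\|\le2\|F'\|/\|F\|^2\le640L\Lambda/\theta^2.$$
Define the Cauchy transform
$$U(z)=\frac1\pi\int_{|\zeta|<r}\frac{\varphi(\zeta)(\bar\partial\varphi(\zeta))^\top}{z-\zeta}\,d\mathrm{Area}(\zeta).$$
It satisfies $\bar\partial U=\varphi(\bar\partial\varphi)^\top$ in $|z|<r$. The kernel $1/(\pi|z-\zeta|)$ has integral at most $2r\le4$, so $\|U\|\le10240\Lambda^4$.

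Let $\psi=\varphi+(U-U^\top)F$. Antisymmetry gives $F^\top\psi=1$. Since $F$ is analytic,
$$\bar\partial\psi=\bar\partial\varphi+\varphi\,\bar\partial(\varphi^\top F)-(\bar\partial\varphi)\varphi^\top F=0.$$
Thus $\psi$ is analytic in $|z|<r$, with $\|\psi\|\le5\cdot10^5\Lambda^5$ and $\sum_\omega|\psi_\omega|\le5\cdot10^6\Lambda^6$.

*Step 2: truncation.* For any $\tau\ge0$, Cauchy's formula bounds the total absolute sum of the Taylor coefficients of $\psi$ of order at least $\tau$ by
$$5\cdot10^6\Lambda^6\,\frac{r}{r-1}\,r^{-\tau}\le\frac K2r^{-\tau}.$$
Take $\tau=\lceil17\Lambda\ln K\rceil$. Then $r^\tau\ge K$ and $N\ge2(\tau+L)$. The truncations $\hat\psi_\omega$ to degree below $\tau$ satisfy
$$\sum_\omega\|\hat\psi_\omega\|_1\le\frac K2,\qquad\Big\|1-\sum_\omega\hat\psi_\omega f_\omega\Big\|_1\le\frac12.$$
Consequently, for every real sequence $v(0),\dots,v(N)$ and every $k\le N/2$,
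$$|v(k)|\le\frac K2\max_\omega\|f_\omega v\|_\infty+\frac12\|v\|_\infty.\tag{6}$$

*Step 3: the second disc.* The grid on the second disc gives the same hypotheses for the reversed polynomials. Applying Steps 1 and 2 to them and to the reversed sequence proves (6) for $k\ge N/2$. Therefore
$$\|v\|_\infty\le K\max_\omega\|f_\omega v\|_\infty.$$
The functional $(f_\omega v)_\omega\mapsto v(j)$ is thus well defined and has norm at most $K$ for the maximum norm. By the Hahn–Banach theorem, it is represented by coefficients of total absolute sum at most $K$. These are the coefficients of the $\gamma_\omega$ in (5). ∎

**Lemma 2.** Suppose that $\eta$ has quorum $q$. For every $\Gamma\subseteq\mathcal P$ with $|\Gamma|<q$ and every $j\in\{0,\dots,N\}$, there is a real polynomial row $\alpha_j$ of nominal degree $N$ with $\|\alpha_j\|_1\le K$ and
$$|\eta(k+j)-(\alpha_jw_{\mathcal P\setminus\Gamma})(k)|\le K\varepsilon,\qquad0\le k\le T-N.\tag{7}$$

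*Proof.* Fix $\omega$ and start from $J=\emptyset$. If the current $q$-supporting set does not vouch, it has at least $q$ extensions that are $q$-supporting. Choose one that adds a sensor outside $\Gamma$. After at most $g$ steps, we reach a vouching set disjoint from $\Gamma$.

Let $(f_\omega,h_\omega)$ be its relation (4), with $h_\omega$ padded by zeros to act on $w_{\mathcal P\setminus\Gamma}$. Take $\gamma_\omega$ from Lemma 1 and set $\alpha_j=\sum_\omega\gamma_\omega h_\omega$, so that $\|\alpha_j\|_1\le K$. The difference in (7) equals $\sum_\omega\gamma_\omega(f_\omega\eta-h_\omega w_{\mathcal P\setminus\Gamma})$ at time $k$, which is bounded by $K\varepsilon$. ∎

Lemma 2 concerns the recorded data alone. It assumes nothing about the system that produced them.

### C. Existence of a Quorum

**Lemma 3.** Let the system be $(\delta,g,\kappa)$-regular with $\delta\ge|\Gamma^*|$. Let $c,d$ be real rows of norm at most $\kappa$, and suppose $\|\eta-cx-d\tilde u\|_\infty\le\varepsilon$. Then $\eta$ has quorum $q=\delta+1-|\Gamma^*|$.

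*Proof. Step 1: a polynomial kernel basis.* Put $P(z)=[zI-A,\ -G]$. The minimum-energy maneuvers in (R2) depend linearly on the prescribed vector. They are therefore given by matrices satisfying $\Xi_{k+1}=A\Xi_k+GV_k$, with $(\Xi_0,\Xi_\kappa)=(0,I)$ or $(I,0)$. Telescoping gives
$$P(z)\sum_{k=0}^{\kappa-1}[\Xi_k;V_k]z^{\kappa-1-k}=z^\kappa\Xi_0-\Xi_\kappa.$$
Hence there are polynomial matrices $\Phi_+,\Phi_-$ of degree below $\kappa$ with
$$P\Phi_+=I,\qquad P\Phi_-=z^\kappa I,\qquad\|\Phi_\pm(z)\|\le\kappa^{3/2}\ \text{ for }|z|=1.$$
In particular, $\ker P(z)$ has dimension $g$ for every $z\in\mathbb C$.

Fix $\omega\in\Omega_0$. Let $z_0=\zeta$ if $\omega=(+,\zeta)$, and let $z_0=1/\zeta$ if $\omega=(-,\zeta)$. Let the columns of $Q$ be an orthonormal basis of $\ker P(z_0)$, with $Q=[0;I_g]$ if $z_0=\infty$. According to the sign of $\omega$, define
$$W=(I-\Phi_+P)Q\qquad\text{or}\qquad W=(z^\kappa I-\Phi_-P)Q,$$
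with nominal degree $\kappa$. Then $PW=0$ and $W\langle\omega\rangle=Q$. For $z_0=\infty$, the latter holds because $PQ=-G$ is constant. On the unit circle, $\|W\|\le1+3\kappa^{5/2}\le\kappa^5$.

Call $[C_i,\ 0]$ with $i\in\mathcal H$ a *sensor row*, and call each row of $[0,\ I_g]$ an *auxiliary row*. A *chain* is a list $E_1,\dots,E_t$ of such rows, with $0\le t\le g$, in which each $E_jQ$ has distance at least $\kappa^{-4}$ from the span of $E_1Q,\dots,E_{j-1}Q$. We denote by $J$ the set of sensors in the chain.

*Step 2: if a chain has length $g$, then $J$ vouches.* Let $E=[E_1;\dots;E_g]$ and $E_0=[c,\ 0]$. Define
$$f=\det(EW),\qquad h'=E_0W\operatorname{adj}(EW),\qquad\Delta=fE_0-h'E.$$
These have degree at most $L$. Moreover, $\Delta W=0$ and
$$|f\langle\omega\rangle|=|\det(EQ)|\ge\kappa^{-4g}.$$
Wherever $f(z)\ne0$, the columns of $W(z)$ span $\ker P(z)$. Hence $\Delta(I-\Phi_+P)=0$ identically. That is, $\Delta=\beta P$ for the polynomial row $\beta=\Delta\Phi_+$.

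Let $h_J$ collect the entries of $h'$ that belong to sensor rows. The first block of $\Delta=\beta P$ reads
$$fc-h_JC_J=\beta(zI-A),$$
which also shows that $\deg\beta<L$. Applying this identity to $x$ gives the exact relation
$$f(cx+d\tilde u)=h_u\tilde u+h_J\tilde y_J,\qquad h_u=\beta B+fd-h_JD_J.\tag{8}$$

On the unit circle, Cramer's rule and Hadamard's inequality bound $f$ and each entry of $h'$ by $\kappa^{6g}$. It follows that $\|\Delta\|\le\kappa^{6g+3}$ and $\|h_u\|\le\kappa^{6g+7}$ there. Relation (8) contains at most $\kappa^3$ scalar polynomials, each with at most $\kappa^3$ coefficients. A coefficient is bounded by the maximum of its polynomial on the circle. Thus $h=[h_u,\ h_J]$ satisfies
$$\|f\|_1+\|h\|_1\le\kappa^{6g+13}.$$

Divide $(f,h)$ by $\kappa^{6g+13}$, so that $|f\langle\omega\rangle|\ge4\theta$. The signals are real, so the real parts and the imaginary parts of the coefficients each give an exact relation. One of these, possibly after a sign change, satisfies the first and last inequalities of (4). Since $J\subseteq\mathcal H$, its residual on $(\eta,w_J)$ is at most $\varepsilon$. Hence $J$ vouches.

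*Step 3: a shorter chain has an auxiliary extension or at least $q$ sensor extensions.* Let $t<g$. Choose a unit vector $[\xi;v]$ in the range of $Q$ that is annihilated by $E_1,\dots,E_t$. Any sensor or auxiliary row $E'$ with $|E'[\xi;v]|\ge\kappa^{-4}$ extends the chain.

Suppose that no auxiliary row has this property. Then $\|v\|^2<\kappa^{-7}$, so $z_0$ is finite and
$$\|(A-z_0I)\xi\|^2=\|Gv\|^2<\kappa^{-5}.$$
For $S=\{i\in\mathcal P:|C_i\xi|<\kappa^{-4}\}$, we obtain
$$\|[A-z_0I;C_S]\xi\|^2<\kappa^{-5}+\kappa^{-7}<\kappa^{-2}(1-\kappa^{-7})<\kappa^{-2}\|\xi\|^2.$$
By (R1), at least $\delta+1$ sensors lie outside $S$. At least $q$ of them are attack-free. Each of these extends the chain, and none lies in $J$.

By backward induction on the length, Steps 2 and 3 show that the sensor set of every chain is $q$-supporting. Here an auxiliary extension leaves $J$ unchanged. Applying this to the empty chain proves the lemma. ∎

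### D. Complexity and Polynomial-Time Algorithm

For $0\le\varrho<p$, define
$$\mathcal R_\varrho=\{i\in\mathcal P:\ y_i\text{ has quorum }\ell+\varrho+1\}.\tag{9}$$

> **Algorithm 1: Sanitization of poisoned data**
>
> **Input:** $u,y,\varepsilon,\ell,g,\kappa$.
>
> 1. For every $i\in\mathcal P$, $\omega\in\Omega_0$, and $|J|\le g$, test (4) with $\eta=y_i$.
> 2. Evaluate the recursion of Definition 3 with $q=\ell+1$, from larger sets $J$ to smaller ones.
> 3. **Return** $\mathcal R_0$ and the record $(u,y_{\mathcal R_0})$.

**Theorem 1.** Let $T\ge2N$, with the parameters (3). For every noise and attack allowed in (1), the following hold.

1. If the system is $(2\ell,g,\kappa)$-regular, then $\mathcal R_0$ contains every attack-free sensor.
2. If the record is exciting, then for every $i\in\mathcal R_0$ there are rows $\hat C_i,\hat D_i$, equal to $C_i,D_i$ for $i\in\mathcal H$, such that
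$$|y_i(k)-\hat C_ix(k)-\hat D_i\tilde u(k)|\le\hat\varepsilon,\qquad0\le k\le T,\tag{10}$$
where $\hat\varepsilon=10\sqrt N\,K\,(b/s)\,\varepsilon=\kappa^{O(g)}(b/s)\,\varepsilon$.
3. Algorithm 1 solves $\kappa^{O(g)}$ linear feasibility problems. For rational data and $\varepsilon$, its running time is polynomial in $\kappa^g$, $T$, and the bit length.

*Proof.* Claim 1 follows from Lemma 3, since $2\ell+1-|\Gamma^*|\ge\ell+1$. For Claim 3, there are at most $p(p+1)^g|\Omega_0|=\kappa^{O(g)}$ triples $(i,J,\omega)$. Each requires two linear programs of dimensions polynomial in $\kappa$ and $T$, and $O(p)$ operations in the recursion.

For Claim 2, the case $i\in\mathcal H$ is immediate, so let $i\in\mathcal R_0\cap\Gamma^*$. Apply Lemma 2 with $\Gamma=\Gamma^*$ and replace $w_{\mathcal H}$ by $\tilde w_{\mathcal H}$. This gives
$$|y_i(k+j)-(\alpha_j\tilde w_{\mathcal H})(k)|\le2K\varepsilon,\qquad j\in\{0,N\},\quad0\le k\le T-N.\tag{11}$$
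Thus $y_i$ is nearly a function of the attack-free future, and also of the attack-free past.

A vector $\zeta=[\xi_0;v_0;\dots;v_{2N}]$ specifies an initial state and inputs, and hence a noise-free trajectory with states $\xi_0,\dots,\xi_{2N}$. Let $\lambda_+\zeta$ be the result of applying $\alpha_0$ to its inputs and attack-free outputs at times $N,\dots,2N$. Let $\lambda_-\zeta$ be the result of applying $\alpha_N$ at times $0,\dots,N$. For some rows $c,d,d_1,\dots,d_N$,
$$\lambda_+\zeta=c\xi_N+dv_N+\sum_{j=1}^Nd_jv_{N+j},$$
whereas $\lambda_-\zeta$ does not depend on $v_{N+1},\dots,v_{2N}$.

Put $\lambda=\lambda_+-\lambda_-$. On the $k$th column of $Z$, both functionals are within $2K\varepsilon$ of $y_i(k+N)$. Hence $\|\lambda Z\|\le4K\varepsilon\sqrt{T'}$, and therefore $\|\lambda\|\le4K\varepsilon/s$.

For $k\le T-N$, we have
$$(\alpha_0\tilde w_{\mathcal H})(k)-cx(k)-d\tilde u(k)=\lambda[0;\dots;0;\tilde u(k+1);\dots;\tilde u(k+N)].$$
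For $k\ge N$, we have
$$cx(k)+d\tilde u(k)-(\alpha_N\tilde w_{\mathcal H})(k-N)=\lambda[x(k-N);\tilde u(k-N);\dots;\tilde u(k);0;\dots;0].$$
Both stacked vectors have norm at most $b\sqrt{N+2}$. The two ranges cover $0,\dots,T$, because $T\ge2N$. Together with (11), this gives
$$\|y_i-cx-d\tilde u\|_\infty\le2K\varepsilon+4\sqrt{N+2}\,K(b/s)\varepsilon\le\hat\varepsilon.$$
Take $\hat C_i=c$ and $\hat D_i=d$. ∎

Under both hypotheses, $(u,y_{\mathcal R_0})$ is an attack-free record of $(A,B,\hat C,\hat D)$ with noise bound $\hat\varepsilon$. This system has the true dynamics, the true state trajectory, and all attack-free output rows. In particular, it is $\ell$-sparse observable. Methods designed for noisy attack-free data can therefore be applied to it. The bound (10) is independent of the size of the attack and holds up to the latest sample.

**Corollary 1.** Fix $m$. Suppose that the system is $2\ell$-sparse observable, with margin
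$$\mu=\min_{z\in\mathbb C,\ |S|=p-2\ell}\sigma_n([A-zI;C_S]),$$
and that the hypothesis of Proposition 1 holds. Let $\kappa$ be a known integer upper bound on $n$, $p$, $m+2$, $1/\mu$, $2\nu\chi$, and $2+\max\{\|A\|,\|B\|,\|C\|,\|D\|\}$. Then Algorithm 1 with $g=m+2$ sanitizes every exciting record with $T\ge2N=\mathrm{poly}(\kappa)$. Its running time is polynomial in $\kappa$ and the data size, and $\hat\varepsilon=\mathrm{poly}(\kappa)(b/s)\varepsilon$.

*Proof.* By Proposition 1, the system is $(2\ell,m+2,\kappa)$-regular. Apply Theorem 1. ∎

## IV. Data-Driven Sparse Observability Index from Noisy Poisoned Data

In this section, the order $n$ is known. Larger quorums then certify resilience.

### A. Sufficient Condition and Polynomial-Time Algorithm

Let $H_\varrho$ be the Hankel matrix with columns
$$[w_{\mathcal R_\varrho}(k);\dots;w_{\mathcal R_\varrho}(k+N)],\qquad0\le k<T'.$$
Put $n_*=n+m(N+1)$ and $N_*=(m+p)(N+1)$. Since $n\le N$, we have $n_*\le N_*$. Consider the condition
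$$\sigma_{n_*}(H_\varrho)>2K\varepsilon\sqrt{N_*T'}.\tag{12}$$

**Theorem 2.** Let $T\ge2N$, with the parameters (3).

1. If (12) holds, then the data are informative for $\varrho$-sparse observability. This requires neither regularity nor excitation.
2. Suppose that the system is $(\delta,g,\kappa)$-regular with $\delta\ge\ell+|\Gamma^*|$, and that the record is exciting with
$$s>5K^2\sqrt{nN_*}\;\varepsilon=\kappa^{O(g)}\varepsilon.\tag{13}$$
Then (12) holds for $\varrho=\delta-\ell-|\Gamma^*|$.

*Proof.* For Claim 1, take any data-consistent system $(A',B',C',D')$, with attacked set $\Gamma'$. Let $\Gamma''$ be any set of $\varrho$ sensors and put $S=\mathcal P\setminus(\Gamma'\cup\Gamma'')$. Let $H'$ be the Hankel matrix, of the same depth and width as $H_\varrho$, of this system's noise-free inputs and outputs in $S$.

Since $|\Gamma'\cup\Gamma''|\le\ell+\varrho$, Lemma 2 applies to every sensor in $\mathcal R_\varrho$. Hence each output row of $H_\varrho$ is entrywise within $2K\varepsilon$ of a combination of rows of $H'$. Each input row is within $\varepsilon$ of a row of $H'$.

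If $(A',C'_S)$ were unobservable, then $\operatorname{rank}H'\le n_*-1$. Thus $H_\varrho$ would lie within Frobenius distance $2K\varepsilon\sqrt{N_*T'}$ of a matrix of rank below $n_*$, contradicting (12). So $(A',C'_S)$ is observable, and hence so is $(A',C'_{\mathcal P\setminus\Gamma''})$.

For Claim 2, we have $\ell+\varrho+1=\delta+1-|\Gamma^*|$, so Lemma 3 gives $\mathcal H\subseteq\mathcal R_\varrho$. The same lemma shows that each coordinate of $x$ has quorum $\ell+1$. Apply Lemma 2 to these coordinates with $\Gamma=\Gamma^*$ and $j=0$. The matrix $Z_1$ formed by the first $n_*$ rows of $Z$ then satisfies
$$\|Z_1-\Theta H_\varrho\|\le K\varepsilon\sqrt{N_*T'}$$
for some $\Theta$ with $\|\Theta\|\le\sqrt{nK^2+1}\le2K\sqrt n$. Since $\sigma_{n_*}(Z_1)\ge s\sqrt{T'}$,
$$\sigma_{n_*}(H_\varrho)\ge\frac{(s-K\varepsilon\sqrt{N_*})\sqrt{T'}}{2K\sqrt n}.$$
By (13), this exceeds the threshold in (12). ∎

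> **Algorithm 2: Certification of sparse observability**
>
> **Input:** $u,y,\varepsilon,\ell,g,\kappa,n$.
>
> 1. Perform Step 1 of Algorithm 1.
> 2. For $\varrho=0,\dots,p-1$, compute $\mathcal R_\varrho$ and test (12).
> 3. **Return** the largest successful value $\hat\varrho$, or "no certificate" if there is none.

The running time is again polynomial in $\kappa^g$ and the data size. Under the hypotheses of Claim 2,
$$\delta-2\ell\le\hat\varrho\le\varrho^{\max}\le\delta^{\max}.\tag{14}$$
If these hypotheses hold with $\delta=\delta^{\max}$, the loss is at most $2\ell$. A poor choice of $g$ or $\kappa$ may weaken the certificate, but cannot make it false.

### B. Fundamental Limits

**Proposition 2.** Let $\ell\ge1$ and $T\ge1$.

1. On $(2\ell-1)$-sparse observable systems, no procedure can always keep all attack-free sensors and guarantee (10) with $\hat\varepsilon$ a finite multiple of $\varepsilon$, even for exciting records.
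2. For every integer $\kappa\ge2\ell+1$, a procedure with these guarantees on all $(2\ell,1,\kappa)$-regular systems needs $\hat\varepsilon\ge\kappa\varepsilon$ on some record with $b=s$.
3. For every system with $\delta^{\max}\ge2\ell$, some attack makes the data uninformative for every $\varrho>\delta^{\max}-2\ell$. This holds even if $\varepsilon=0$ and the state is known.

*Proof.* For Claims 1 and 2, let $n=1$, $m=0$, $p=2\ell+1$, $C=[1;\dots;1;\varepsilon]$, and $x(0)=1$. Consider the data
$$y_i(k)=1\quad(i\le\ell),\qquad y_i(k)=(-1)^k\quad(\ell<i\le2\ell),\qquad y_p(k)=0.$$
They arise from $A=1$ with the second group attacked, and from $A=-1$ with the first group attacked. In both cases $b=s=1$. A procedure that keeps all attack-free sensors must keep both groups. For $A=1$, no constant approximates $(-1)^k$ with error below one, so $\hat\varepsilon\ge1$.

For $\varepsilon=0$, both systems are $(2\ell-1)$-sparse observable, which proves Claim 1. For $\varepsilon=1/\kappa$, both are $(2\ell,1,\kappa)$-regular with $G=1$, which proves Claim 2.

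For Claim 3, we extend the zeroing example of [1]. By the PBH test, some eigenvector $v$ of $A$ has exactly $\delta^{\max}+1$ nonzero entries in $Cv$. Let the attacker report zero on $\ell$ of these sensors. Now set to zero the corresponding rows of $[C,\ D]$, together with $\ell$ further rows in the support of $Cv$. The resulting system explains the same data with the same state, by declaring the latter $\ell$ sensors attacked. Only $\delta^{\max}+1-2\ell$ of its sensors observe $v$. ∎

## V. Illustrative Example

Consider a delay line of length $n\ge2$ with $p=2\ell+2$ sensors:
$$x_j(k+1)=x_{j+1}(k)\ \ (j<n),\qquad x_n(k+1)=\tilde u(k),\qquad\tilde y_i=x_2-t_ix_1,$$
where $t_i=\tfrac14+\tfrac{i}{4p}$.

Identifying modes sensor by sensor is badly conditioned here. The vector $v=[1;t_i;\dots;t_i^{n-1}]$ satisfies $C_iv=0$ and $\|(A-t_iI)v\|\le2^{-n}$, so each single sensor has an exponentially small margin. Changing the lower-left entry of $A$ by $\varepsilon$ produces eigenvalues of modulus $\varepsilon^{1/n}$. Exhaustive search, on the other hand, involves $\binom{2\ell+2}{\ell}$ subsets.

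Nevertheless, the system is $(2\ell,1,\kappa)$-regular with $\kappa=\lceil\sqrt n(8p+n)\rceil$. Condition (R2) holds with $G=B$ and energy at most $n+1$. For (R1), let $|S|\ge2$ and $e=\|[A-zI;C_S]\xi\|$. Subtracting two sensor rows gives $|\xi_1|\le8pe$.

- If $|z|\le1$, then $|\xi_{j+1}|\le|\xi_j|+e$.
- If $|z|\ge1$, then $|\xi_j|\le|\xi_{j+1}|+e$, with $\xi_{n+1}=0$.

In either case, $\|\xi\|\le\kappa e$.

Take $x(0)=0$ and $T=4N+n$, and apply one unit pulse at time $2N$. Then $Z$ is a permutation matrix and $b/s=\sqrt{2N+n+1}$. By Theorem 1, the record is sanitized under any attack on $\ell$ sensors, with time and noise amplification polynomial in $n$ and $\ell$.

The example also shows why votes are taken at every point. Sensors $i$ and $j$ obey $(z-t_j)\tilde y_i=(z-t_i)\tilde y_j$. This relation cannot detect the false mode $t_j^k$ added to sensor $i$. Near $z=t_j$, the relations with the other sensors supply the missing check.

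## VI. Conclusion

We showed that noisy input/output data with $\ell$ arbitrarily falsified sensors can be reduced to attack-free data at the model-based redundancy $2\ell$. For a fixed number of inputs and a sufficiently long, exciting record, both the computation and the noise amplification are polynomial in the dimensions and condition numbers. With known order and small enough noise, the same test certifies resilience with the optimal worst-case loss.

The exponents in (3) are large, so these are complexity guarantees, and a practical implementation would need sharper constants. The condition numbers can also be exponential for some systems. It remains open whether the exponents must grow with $g$, and whether the input channels can be poisoned as well.

## References

[1] T. Shinohara, K. H. Johansson, and H. Sandberg, "Data-driven resilience assessment against sparse sensor attacks," arXiv:2509.25064, 2025.

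[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," *Automatica*, vol. 136, 2022.

[5] S. C. Anand, M. S. Chong, and A. M. H. Teixeira, "Data-driven identification of attack-free sensors in networked control systems," arXiv preprint, 2023.

[6] J. Yan, I. Markovsky, and J. Lygeros, "Secure data reconstruction: A direct data-driven approach," arXiv:2502.00436, 2025.

[7] T. Shinohara, K. H. Johansson, and H. Sandberg, "Detection and identification of sensor attacks using partially attack-free data," arXiv:2510.02183, 2025.

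[8] T. Shinohara, H. Sandberg, and K. H. Johansson, "Data-driven control from poisoned data: Fundamental limitations and Secure DeePC," arXiv:2606.20301, 2026.

[9] M. Showkatbakhsh, P. Tabuada, and S. Diggavi, "System identification in the presence of adversarial outputs," in *Proc. IEEE Conf. Decision and Control*, 2016, pp. 7177–7182.

[10] M. Showkatbakhsh, P. Tabuada, and S. Diggavi, "Secure system identification," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2016.

[11] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, vol. 29, 1984.

[12] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[13] K. F. Aljanaideh and D. S. Bernstein, "Time-domain analysis of sensor-to-sensor transmissibility operators," *Automatica*, vol. 53, 2015.

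[14] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[15] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, 1962.

[16] M. Moonen, B. De Moor, L. Vandenberghe, and J. Vandewalle, "On- and off-line identification of linear state-space models," *Int. J. Control*, vol. 49, 1989.

[17] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.
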